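# Rounding sum of squares decompositions without adding squares

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sum of squares; Exact certificates; Pythagoras number; Circle method; Decoupling

## Abstract

A numerical sum of squares (SOS) decomposition of a strictly feasible rational polynomial can be made exact by rounding and projecting a positive definite Gram matrix. The result may have far more terms than a shortest real decomposition. We ask whether these extra terms are necessary. Suppose that a rational polynomial of degree at most $2d$ in $n$ variables is a sum of $r\ge 2^{n+2}+3$ real squares, and that the Jacobian of the coefficient equations is surjective at this decomposition. We prove that the decomposition is then a limit of exact decompositions into $r$ rational squares. Consequently, outside a hypersurface, a rational polynomial that needs $\ell$ real squares needs exactly $\ell$ rational squares if $\ell\ge 2^{n+2}+3$, and at most $4\ell+3$ in any case. For $d\ge13$, every strictly feasible bivariate rational polynomial of degree $2d$ is a sum of $d+6$ rational squares, and some need at least $d+1$. The proof combines an inequality for products of spaces of polynomials with decoupling and the circle method.

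## 1. Introduction

An identity $f=q_1^2+\dots+q_r^2$ certifies that a polynomial $f$ is nonnegative, and the number of terms is a basic measure of its size. Let $\ell_{\mathbb R}(f)$ and $\ell_{\mathbb Q}(f)$, the *real* and the *rational length* of $f$, be the least possible $r$ with $q_i\in\mathbb R[x]$ and $q_i\in\mathbb Q[x]$, respectively. For degree at most $2d$ in $n$ variables, each $q_i$ has $N=\binom{n+d}{n}$ coefficients and $f$ has $M=\binom{n+2d}{n}$.

Real decompositions can be short. The largest finite real length is the *Pythagoras number* $P(n,2d)$. Choi, Lam and Reznick [5] proved that $P(n,2d)<\sqrt{2M}$, which is of order $\sqrt N$ for fixed $n$. For two variables and $d\ge2$, results of Leep and Scheiderer give $P(2,2d)\in\{d+1,d+2\}$; see [18].

Exact verification calls for rational coefficients. Peyrl and Parrilo [13] showed how to obtain them when $f\in\mathbb Q[x]$ is *strictly feasible*, that is, has a positive definite Gram matrix. They round an approximate Gram matrix and project it onto the affine space of exact ones. Their argument yields $4N$ squares. Mordell's theorem on rational quadratic forms [12,2] lowers this to $N+3$, which is the best bound we know of in the literature for an arbitrary number of variables. Later work has addressed numerical refinement [10] and complexity [11,7].

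Little is known about how the two lengths of a given polynomial compare. In one variable, two real squares suffice, and so do five rational ones by Pourchet's theorem [14]. A decomposition over a totally real Galois field descends to $\mathbb Q$, but the known bounds multiply its length by a factor that grows with the degree of the field [9,15]. Scheiderer [17] found rational polynomials of finite real length that have no rational decomposition.

In this paper we ask: *can a decomposition be rounded without increasing its number of squares?* Projection does not achieve this, because it does not preserve the rank of a singular matrix. What is required is a rational point on an intersection of $M$ quadrics in $rN$ variables, close to a given real point. Some linear combinations of these quadrics have rank only $r$. The general theorems of Birch [3] and Rydin Myerson [16] would therefore need $r$ larger than $M$.

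We show that the answer is positive above the threshold
$$r_0=2\lceil 2M/N\rceil+3\le 2^{n+2}+3,$$
which is bounded independently of the degree. Our results are as follows.

- A real decomposition of a rational polynomial with $r\ge r_0$ terms and surjective Jacobian can be rounded to an exact rational one with $r$ terms. We relate the numerical error, the rounding tolerance and the denominator, and we also treat sparse supports (Theorem 7).
- For rational polynomials that are real sums of squares and lie outside a hypersurface,
$$\ell_{\mathbb R}(f)\le\ell_{\mathbb Q}(f)\le\max\{\ell_{\mathbb R}(f),r_0\}\le4\ell_{\mathbb R}(f)+3 .$$
In particular the two lengths agree when $\ell_{\mathbb R}(f)\ge r_0$ (Theorem 12).
- Without any genericity assumption, the largest rational length of a strictly feasible rational polynomial lies between $P(n,2d)$ and $\max\{P(n,2d)+2^n,r_0\}$ (Theorem 13).

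The main outside ingredient is the decoupling theorem of Guo, Oh, Zhang and Zorin-Kranich [8]. We show that the map $u\mapsto u^2$ on polynomials of degree at most $d$ is non-degenerate in their sense. The passage from the resulting mean value estimate to a count of solutions follows the classical circle method [20]. These are existence results with bounds on the denominators; we do not obtain an efficient algorithm.

Section 2 contains the algebra and the mean value estimate. The rounding theorem is proved in Section 3 and applied to lengths in Section 4.

### 1.1. Notation

Fix a nonempty finite set of exponents $A\subset\mathbb Z_+^n$, and put $N=|A|$ and $M=|A+A|$. The main case is $A=S_d$, the set of exponents of degree at most $d$, with $n,d\ge1$. For a ring $R$, let $V_R$ and $W_R$ be the modules of polynomials over $R$ supported on $A$ and $A+A$. We identify polynomials with their coefficient vectors. Thus $\theta\cdot u^2$ is the scalar product of $\theta\in\mathbb R^M$ with the coefficient vector of $u^2$.

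The Euclidean norm is $\|\cdot\|$, also for tuples of polynomials, and the maximum norm is $|\cdot|_\infty$. Young's inequality gives
$$\|uv\|\le\sqrt N\,\|u\|\,\|v\|\qquad(u,v\in V_{\mathbb R}).\tag{1}$$
For subspaces $K,L\subseteq V$, we write $KL\subseteq W$ for the span of all products. We put $e(y)=e^{2\pi iy}$. Constants implied by $\ll$ and $O(\cdot)$ depend only on $A$, on $r$, and on the exponents $t$ and $\varepsilon$ where these occur.

## 2. Decompositions with a prescribed number of squares

### 2.1. Regular decompositions

Let $\Phi:V^r\to W$ be the map $\Phi(q)=\sum_{i=1}^rq_i^2$. Its Jacobian at $q$ is
$$J_qh=2\sum_{i=1}^rq_ih_i .$$
We call $q$ *regular* if $J_q$ is surjective. This is primal nondegeneracy [1] for the factorized form [4] of the SOS problem. A regular tuple stays regular when further polynomials, possibly zero, are appended.

For real $q$, let $\sigma(q)=\min_{\|\lambda\|=1}\|J_q^{\mathrm T}\lambda\|$. Then $q$ is regular if and only if $\sigma(q)>0$. The following standard fact connects regularity with the assumption made in [13].

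**Proposition 1.** *For $f\in W_{\mathbb R}$ the following are equivalent: (i) $f$ has a positive definite Gram matrix indexed by $A$; (ii) $f$ has a regular real decomposition; (iii) $f$ is interior to the cone of sums of squares of elements of $V_{\mathbb R}$.*

**Proof.** Factoring a positive definite Gram matrix gives a decomposition whose terms span $V_{\mathbb R}$, so (i) implies (ii). A submersion is open, so (ii) implies (iii). If (iii) holds, then $f-\varepsilon\sum_{\alpha\in A}x^{2\alpha}$ has a positive semidefinite Gram matrix for small $\varepsilon>0$. Adding $\varepsilon I$ gives (i). □

### 2.2. Products of subspaces

A *splitting* of $A$ is a symmetric matrix $(\omega_{\alpha\beta})_{\alpha,\beta\in A}$ with nonnegative entries such that
$$\sum_{\alpha+\beta=\gamma}\omega_{\alpha\beta}=1\qquad\text{for every }\gamma\in A+A .$$
Let $\rho=\rho(A)$ be the minimum, over all splittings, of the largest row sum, and define
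$$r_0=2\lceil2\rho\rceil+3.\tag{2}$$
The entries of a splitting add up to $M$, so $\rho\ge M/N$.

The projection formula of Peyrl and Parrilo [13, Proposition 7] distributes the error in the coefficient of $x^\gamma$ equally among the pairs with $\alpha+\beta=\gamma$. Its weights form a splitting. For dense polynomials, an unequal distribution is optimal.

**Proposition 2.** *For $A=S_d$ we have $\rho=M/N<2^n$. Hence $r_0\le2^{n+2}+3$.*

The proof is given in Appendix A.

**Example 1.** For $n=1$ and $d=2$, the equal weights and the optimal weights are
$$\begin{bmatrix}1&1/2&1/3\\1/2&1/3&1/2\\1/3&1/2&1\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}1&1/2&1/6\\1/2&2/3&1/2\\1/6&1/2&1\end{bmatrix}.$$
The first matrix has largest row sum $11/6$. Every row of the second sums to $5/3=M/N$.

The number $\rho$ enters the argument only through the next inequality. The passage to leading monomials in its proof is standard. For other bounds on the codimension of $KK$, see Vill [21].

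**Proposition 3.** *Over $\mathbb R$ or $\mathbb C$, all subspaces $K,L\subseteq V$ satisfy*
$$\operatorname{codim}_W KL\le\rho\,(\operatorname{codim}_VK+\operatorname{codim}_VL).$$

**Proof.** Fix a monomial order. Let $B,B'\subseteq A$ be the sets of leading exponents of the nonzero elements of $K$ and $L$, so that $|B|=\dim K$ and $|B'|=\dim L$. Every element of $B+B'$ is a leading exponent in $KL$, so $\dim KL\ge|B+B'|$. If $\alpha+\beta\notin B+B'$, then $\alpha\notin B$ or $\beta\notin B'$. An optimal splitting therefore gives
$$M-|B+B'|=\sum_{\alpha+\beta\notin B+B'}\omega_{\alpha\beta}\le\sum_{\alpha\notin B}\sum_\beta\omega_{\alpha\beta}+\sum_{\beta\notin B'}\sum_\alpha\omega_{\alpha\beta}\le\rho\,(N-|B|+N-|B'|).\qquad\square$$

A first consequence is that short regular tuples exist.

**Proposition 4.** *For $s=\lceil2\rho\rceil$ there is a tuple $a\in V_{\mathbb Z}^s$ that is regular over $\mathbb Q$.*

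**Proof.** To $\lambda\in W_{\mathbb C}^*$ associate the bilinear form $(u,v)\mapsto\lambda(uv)$ on $V_{\mathbb C}$, and let $K_\lambda$ be its kernel. The form is nonzero if $\lambda\neq0$. For $k\ge1$, let $\Lambda_k$ be the variety of those $\lambda$ for which the form has rank $k$.

Let $\lambda(y)$ be an analytic curve in $\Lambda_k$ with $\lambda(0)=\lambda$, and let $u,v\in K_\lambda$. Since the rank is constant, $u$ extends to a curve $u(y)\in K_{\lambda(y)}$. Differentiating $\lambda(y)(u(y)v)=0$ at $y=0$ gives $\lambda'(0)(uv)=0$. Hence the tangent space of $\Lambda_k$ at a smooth point $\lambda$ annihilates $K_\lambda K_\lambda$. Proposition 3 yields $\dim\Lambda_k\le2\rho k$.

A tuple $a\in V_{\mathbb C}^s$ fails to be regular exactly when $a\in K_\lambda^s$ for some $\lambda\ne0$. Only the line through $\lambda$ matters. These tuples therefore form a constructible set of dimension at most
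$$\max_{k\ge1}\,\bigl(2\rho k-1+s(N-k)\bigr)<sN .$$
Such a set cannot contain all integer points. □

### 2.3. A mean value estimate

We use the following consequence of decoupling.

**Theorem 5** ([8, Theorem 1.1 and Corollary 2.1]). *Let $\mathbf Q=(Q_1,\dots,Q_M)$ be quadratic forms on $\mathbb R^N$ with integer coefficients, and let $t\ge2$. Let $\mathfrak d(N',M')$ be the least number of variables on which the forms $(\lambda\cdot\mathbf Q)|_L$, $\lambda\in\Lambda$, jointly depend. The minimum is over subspaces $L\subseteq\mathbb R^N$ of dimension $N'$, linear coordinates on $L$, and subspaces $\Lambda\subseteq\mathbb R^M$ of dimension $M'$. Put*
$$\Gamma=\max_{\substack{0\le N'\le N\\0\le M'\le M}}\left[\bigl(2N'-\mathfrak d(N',M')\bigr)\Bigl(\frac12-\frac1t\Bigr)-\frac{2(M-M')}t\right].$$
*Then for every $\varepsilon>0$ and every integer $X\ge1$,*
$$\int_{[0,1]^{M+N}}\Bigl|\sum_{u\in\{0,\dots,X\}^N}e(\theta\cdot\mathbf Q(u)+\xi\cdot u)\Bigr|^t\,d\theta\,d\xi\le C_{\mathbf Q,t,\varepsilon}\,X^{t\Gamma+N+\varepsilon}.$$

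We apply this with $\mathbf Q(u)=u^2$. For an integer $X\ge1$, define
$$F_X(\theta,\xi)=\sum_{u\in V_{\mathbb Z},\ |u|_\infty\le X}e(\theta\cdot u^2+\xi\cdot u),\qquad F_X^*(\theta)=\max_\xi|F_X(\theta,\xi)| .$$

**Proposition 6.** *If $t\ge4\rho+2$, then*
$$\int_{[0,1]^M}F_X^*(\theta)^t\,d\theta\ll X^{tN-2M+\varepsilon}.$$

**Proof.** Let $L$ and $\Lambda$ attain $\mathfrak d=\mathfrak d(N',M')$. The forms $\lambda\cdot u^2$ on $L$, for $\lambda\in\Lambda$, are invariant under translation by a subspace $K\subseteq L$ of dimension $N'-\mathfrak d$. By polarization, $\Lambda$ annihilates $KL$. Put
$$c=\operatorname{codim}_VK+\operatorname{codim}_VL=2N-2N'+\mathfrak d .$$
Proposition 3 gives $M'\le\rho c$. The corresponding term of $t\Gamma$ is therefore
$$(2N-c)\frac{t-2}2-2M+2M'\le(t-2)N-2M-\frac c2\,(t-2-4\rho).$$
Hence $t\Gamma\le(t-2)N-2M$.

For fixed $\theta$, an integer translation of the summation box only shifts $\xi$ and multiplies the sum by a number of modulus one. Theorem 5 thus gives
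$$\iint|F_X|^t\,d\theta\,d\xi\ll X^{tN-N-2M+\varepsilon}.$$
Finally, $F_X(\theta,\cdot)$ is a trigonometric polynomial of degree at most $X$ in each variable. By Bernstein's inequality, its modulus is at least $F_X^*(\theta)/2$ on a cube of side $\gg1/X$. So $F_X^*(\theta)^t\ll X^N\int|F_X(\theta,\xi)|^t\,d\xi$, and the claim follows. □

## 3. Rounding with a fixed number of squares

We are given a rational polynomial $f\in W_{\mathbb Q}$, an approximate decomposition $q\in V_{\mathbb R}^r$, and a rounding tolerance $\tau>0$. Throughout this section we make the following assumption.

**Assumption 1.** We have $r\ge r_0$ and $\|q\|\le1/2$. With $\sigma=\sigma(q)$,
$$0<\tau\le\frac{\sigma}{2\sqrt N}\qquad\text{and}\qquad\|f-\Phi(q)\|\le\frac{\sigma\tau}{16}.$$

The bound on $\|q\|$ is a normalization, since $(f,q)$ may be replaced by $(f/k^2,q/k)$ for an integer $k$. By (1) it implies $\sigma\le\sqrt N$, so $\tau\le1/2$.

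Our main theorem is a counterpart of [13, Proposition 8] for a fixed number of squares. The singular value $\sigma$ takes the place of the least eigenvalue of the Gram matrix.

**Theorem 7.** *There are a constant $C$ and a positive integer $\Delta$, depending only on $A$ and $r$, with the following property. Let Assumption 1 hold, and let $T$ be any integer such that*
$$T\ge\tau^{-C}\qquad\text{and}\qquad T^2f\in\Delta W_{\mathbb Z}.$$
*Then there are $\tilde q_1,\dots,\tilde q_r\in T^{-1}V_{\mathbb Z}$ with*
$$f=\tilde q_1^2+\dots+\tilde q_r^2\qquad\text{and}\qquad\|\tilde q_i-q_i\|\le\tau\quad(1\le i\le r).$$
*In particular, every regular real decomposition of a rational polynomial into $r\ge r_0$ squares is a limit of rational decompositions of the same polynomial into $r$ squares.*

To prove it, we count the decompositions with denominator $T$ near $q$. We then show that the main term of the count exceeds the error.

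### 3.1. Counting exact decompositions

Fix a smooth function $\varphi:V_{\mathbb R}\to[0,1]$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. Put $w_i(v)=\varphi((v-q_i)/\tau)$ and $w(v_1,\dots,v_r)=\prod_iw_i(v_i)$. The weighted count is
$$\mathcal N(T)=\sum_{u\in V_{\mathbb Z}^r,\ \Phi(u)=T^2f}w(u/T).$$
For $b\in\mathbb Q^M/\mathbb Z^M$ of order $m=m(b)$, and for $\eta\in\mathbb R^M$, define
$$G(b)=m^{-N}\sum_{u\in V_{\mathbb Z}/mV_{\mathbb Z}}e(b\cdot u^2),\qquad I(\eta)=\int_{V_{\mathbb R}^r}w(v)\,e(\eta\cdot\Phi(v))\,dv .$$
Put $\operatorname{ht}(b,\eta)=\max\{m(b),|\eta|_\infty\}$. The *major arcs* are
$$\mathfrak M_X(Y)=\{b+\eta/X^2:\operatorname{ht}(b,\eta)\le Y\}\subseteq\mathbb R^M/\mathbb Z^M .$$
Outside them we use an estimate of Weyl type, which is proved in Appendix B.

**Proposition 8.** *If $2\le Y\le X$ and $\theta\notin\mathfrak M_X(Y)$, then $F_X^*(\theta)\ll X^{N+\varepsilon}Y^{-1/(2M)}$.*

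Together with Proposition 6, this gives an asymptotic formula that is uniform in $f$, $q$ and $\tau$.

**Proposition 9.** *The series and the integral*
$$\mathfrak S(g)=\sum_{b\in\mathbb Q^M/\mathbb Z^M}G(b)^r\,e(-b\cdot g),\qquad\mathfrak J(f)=\int_{\mathbb R^M}I(\eta)\,e(-\eta\cdot f)\,d\eta ,$$
*where $g\in W_{\mathbb Z}$, converge absolutely. Let $\kappa=1/(8M(M+2))$. If $T\ge\tau^{-(2M+4)}$ is an integer with $T^2f\in W_{\mathbb Z}$, then*
$$\mathcal N(T)=T^{rN-2M}\bigl(\mathfrak S(T^2f)\,\mathfrak J(f)+O(T^{-\kappa})\bigr).$$

**Proof.** Let $Y\ge1/\tau\ge2$ be real and let $X=\lceil Y^{2M+4}\rceil$. Put
$$U_i(\theta)=\sum_{u\in V_{\mathbb Z}}w_i(u/X)\,e(\theta\cdot u^2),\qquad U=U_1\cdots U_r .$$

(i) *Minor arcs.* Each $w_i$ is supported in the unit ball, and $\|\hat w_i\|_{L^1}=\|\hat\varphi\|_{L^1}$. Fourier inversion of $w_i$ therefore gives $|U_i|\ll F_X^*$. By (2) we have $r-1\ge4\rho+2$. Apply Proposition 8 to one factor of $U$, and Proposition 6 with $t=r-1$ to the others. For small enough $\varepsilon$ this yields
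$$X^{2M-rN}\int_{\theta\notin\mathfrak M_X(Y)}|U(\theta)|\,d\theta\ll X^{2\varepsilon}Y^{-1/(2M)}\ll Y^{-1/(4M)}.\tag{3}$$

(ii) *Major arcs.* Let $\operatorname{ht}(b,\eta)\le2Y$, and split $U_i(b+\eta/X^2)$ into residue classes modulo $m(b)$. Each class gives a Riemann sum of mesh $m(b)/X\le 2Y/X\le1$ for the function $w_i(v)e(\eta\cdot v^2)$. This function has Lipschitz constant $O(1/\tau+|\eta|_\infty)=O(Y)$. Hence
$$X^{-N}U_i(b+\eta/X^2)=G(b)\int w_i(v)\,e(\eta\cdot v^2)\,dv+O(Y^2/X).$$
All terms here are bounded, so multiplying over $i$ gives
$$X^{-rN}U(b+\eta/X^2)=G(b)^rI(\eta)+O(Y^2/X).\tag{4}$$

Give the pairs $(b,\eta)$ the product of counting measure and Lebesgue measure. The set $\{\operatorname{ht}\le2Y\}$ has measure $O(Y^{2M+1})$. The error in (4) therefore has integral $O(Y^{2M+3}/X)=O(1/Y)$ over this set.

Distinct points $b$ of order at most $2Y$ are at least $1/(4Y^2)$ apart, and $X^2>16Y^3$. So the map $(b,\eta)\mapsto b+\eta/X^2$ is injective on $\{\operatorname{ht}\le2Y\}$. It multiplies measures by $X^{-2M}$.

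(iii) *Convergence.* By injectivity, the set $\{Y<\operatorname{ht}\le2Y\}$ is mapped into the complement of $\mathfrak M_X(Y)$. By (3) and (4), the integral of $|G|^r|I|$ over this set is $O(Y^{-1/(4M)})$. This bound no longer involves $X$, and it holds for every $Y\ge1/\tau$. Summing over $Y,2Y,4Y,\dots$ gives
$$\int_{\operatorname{ht}>Y}|G(b)|^r\,|I(\eta)|\ll Y^{-1/(4M)}.\tag{5}$$
Thus the product of $\sum_b|G(b)|^r$ and $\int|I(\eta)|\,d\eta$ is finite. Neither factor is zero, because $G(0)=1$ and $I$ is continuous with $I(0)>0$. Hence both are finite.

(iv) *The count.* Take $Y=T^{1/(2M+4)}$, so that $X=T$. By orthogonality,
$$\mathcal N(T)=\int_{[0,1]^M}U(\theta)\,e(-\theta\cdot T^2f)\,d\theta .$$
For $\theta=b+\eta/T^2$, the exponential equals $e(-b\cdot T^2f)\,e(-\eta\cdot f)$. Use (3) off the major arcs, (4) on them, and (5) to extend the integration to all pairs $(b,\eta)$. After division by $T^{rN-2M}$, the total error is $O(Y^{-1/(4M)})=O(T^{-\kappa})$. □

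### 3.2. The local densities

The real factor is where regularity is used.

**Proposition 10.** *We have $\mathfrak J(f)\gg\tau^{rN-M}$.*

**Proof.** Let $\mu$ be the image of the measure $w(v)\,dv$ under $\Phi$. Its Fourier transform $I$ is integrable, so $\mathfrak J$ is a continuous density for $\mu$. It suffices to show that $\mu(\Omega)\gg\tau^{rN-M}\operatorname{vol}\Omega$ for every ball $\Omega$ with center $f$ and radius at most $\sigma\tau/16$.

Let $J^+:W_{\mathbb R}\to(\ker J_q)^\perp$ be the right inverse of $J_q$. It has norm $1/\sigma$. Fix $z\in\ker J_q$ with $\|z\|\le\tau/4$, and let $g\in\Omega$. On the ball $\|y\|\le\tau/4$ in $(\ker J_q)^\perp$, consider the map
$$y\mapsto J^+\bigl(g-\Phi(q)-\Phi(y+z)\bigr).$$
By Assumption 1 and (1),
$$\|g-\Phi(q)\|\le\sigma\tau/8,\qquad\|\Phi(y+z)\|\le\sqrt N\tau^2/4\le\sigma\tau/8 .$$
So the map sends the ball into itself, and it has a fixed point $y$ by Brouwer's theorem. At this point,
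$$\Phi(q+y+z)=\Phi(q)+J_qy+\Phi(y+z)=g,\qquad w(q+y+z)=1 .$$

For each $z$, the map $y\mapsto\Phi(q+y+z)$ on the ball therefore covers $\Omega$. It is Lipschitz with constant $2\sqrt N$. Hence the preimage of $\Omega$ has $M$-dimensional volume at least $(2\sqrt N)^{-M}\operatorname{vol}\Omega$. It remains to integrate over $z$, which ranges over a ball of radius $\tau/4$ in dimension $rN-M$. □

The arithmetic factor causes no obstruction once the denominator is sufficiently divisible.

**Proposition 11.** *There is a positive integer $\Delta$, depending only on $A$ and $r$, such that $\mathfrak S(g)\gg1$ for all $g\in\Delta W_{\mathbb Z}$.*

**Proof.** Absolute convergence and the Chinese remainder theorem give $\mathfrak S(g)=\prod_p\mathfrak S_p(g)$. Here $\mathfrak S_p$ is the part of the series in which the order of $b$ is a power of the prime $p$, including $b=0$.

Let $\mu_p$ be the image under $\Phi$ of the Haar probability measure on $V_{\mathbb Z_p}^r$. Its Fourier coefficients are the numbers $G(b)^r$ occurring in $\mathfrak S_p$. They are absolutely summable, so $\mathfrak S_p$ is a continuous density for $\mu_p$ on $W_{\mathbb Z_p}$. In particular it is real and nonnegative.

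Since $\sum_b|G(b)|^r$ converges, there is a $p_0$ such that $\sum_{p>p_0}|\mathfrak S_p(g)-1|\le1/2$ for all $g$. Then $\prod_{p>p_0}\mathfrak S_p(g)\ge1/2$.

We claim that $\mathfrak S_p(0)>0$ for every $p$. A quadratic form in five or more variables over $\mathbb Q_p$ is isotropic [19, Chapter IV]. With $s=\lceil2\rho\rceil$ we have $r\ge2s+3$, so we can split $s$ hyperbolic planes off the form $y_1^2+\dots+y_r^2$. After scaling, this gives a matrix $E\in\mathbb Z_p^{r\times s}$ of rank $s$ with $E^{\mathrm T}E=0$.

Take $a$ from Proposition 4 and put $u=Ea\in V_{\mathbb Z_p}^r$. Then $\Phi(u)=a^{\mathrm T}E^{\mathrm T}Ea=0$. The entries of $u$ and of $a$ span the same space over $\mathbb Q_p$, so $u$ is regular over $\mathbb Q_p$. By the $p$-adic inverse function theorem, $\Phi$ is a coordinate projection in a suitable analytic chart at $u$. Hence $\mu_p$ dominates a positive multiple of Haar measure near $0$, which proves the claim.

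By continuity, for each $p\le p_0$ there is a $k_p\ge0$ such that $\mathfrak S_p\ge\mathfrak S_p(0)/2$ on $p^{k_p}W_{\mathbb Z_p}$. Take $\Delta=\prod_{p\le p_0}p^{k_p}$. □

**Proof of Theorem 7.** Take $\Delta$ from Proposition 11, and let $C\ge2M+4$. Propositions 9–11 give positive constants $c_1,c_2$, depending only on $A$ and $r$, such that
$$T^{2M-rN}\mathcal N(T)\ge c_1\tau^{rN-M}-c_2\tau^{C\kappa}.$$
If $C$ is large enough, the right side is positive for all $0<\tau\le1/2$. Then some $u\in V_{\mathbb Z}^r$ satisfies $\Phi(u)=T^2f$ and $w(u/T)>0$, and we take $\tilde q=u/T$.

If $q$ is regular and $f=\Phi(q)$ exactly, then after scaling, Assumption 1 holds for all small $\tau$. This proves the last assertion. □

## 4. Rational length and real length

From now on $A=S_d$. Every real decomposition of a polynomial in $W$ then has its terms in $V$, because leading forms of real squares cannot cancel.

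**Theorem 12.** *For all $n,d\ge1$ there is a nonzero polynomial function $D$ on $W$, with integer coefficients, that has the following property. If $f\in W_{\mathbb Q}$ is a sum of real squares and $D(f)\ne0$, then*
$$\ell_{\mathbb R}(f)\le\ell_{\mathbb Q}(f)\le\max\{\ell_{\mathbb R}(f),r_0\}\le4\ell_{\mathbb R}(f)+3 .$$
*Moreover, suppose that $f$ can be written with a common denominator and numerators all at most $H\ge2$ in absolute value. Then it has a decomposition into $\max\{\ell_{\mathbb R}(f),r_0\}$ rational squares whose coefficients have $O(\log H)$ bits. The implied constant depends only on $n$ and $d$.*

**Proof.** For each $r$, the critical values of $\Phi:V_{\mathbb C}^r\to W_{\mathbb C}$ lie in a proper subvariety defined over $\mathbb Q$, by the algebraic form of Sard's theorem. Choose $D\neq0$ vanishing on these subvarieties for all $r\le\max\{N,r_0\}$. Note that $D(0)=0$.

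Let $\ell=\ell_{\mathbb R}(f)$, so $1\le\ell\le N$. Since $D(f)\ne0$, a real decomposition of $f$ with $\ell$ terms is regular. Append zeros to obtain a regular decomposition $q$ with $r=\max\{\ell,r_0\}$ terms. Theorem 7 gives $\ell_{\mathbb Q}(f)\le r$.

Regularity also forces $\ell N\ge M$. By Proposition 2 this means $\ell\ge\rho$, so $r_0\le4\ell+3$.

It remains to bound the coefficients. The map $\Phi$ is homogeneous and has no nontrivial real zero, so $\|q\|^2\ll\|f\|$. Hence there is a positive integer $k\ll H$ with $\|q/k\|\le1/2$. The number $D(f/k^2)$ has denominator at most $H^{O(1)}$. The sets of critical values are cones, so we may choose $D$ homogeneous, and then this number is nonzero. Thus $|D(f/k^2)|\ge H^{-O(1)}$.

On the ball of radius $1/2$, the polynomial $D\circ\Phi$ vanishes wherever the continuous semialgebraic function $\sigma$ does. The Łojasiewicz inequality now gives $\sigma(q/k)\ge H^{-O(1)}$. Apply Theorem 7 to $(f/k^2,q/k)$ with $\tau=\sigma(q/k)/(2\sqrt N)$. There is an admissible $T\le H^{O(1)}$, and $k\tilde q$ is the required decomposition. □

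The equality $\ell_{\mathbb Q}=\ell_{\mathbb R}$ covers a wide range of lengths. By [18, Corollary 2.5], every integer from the least size of a regular tuple up to $P(n,2d)$ is the real length on some nonempty open set. By Proposition 4, this includes every integer $\ell$ with $r_0\le\ell\le P(n,2d)$. Moreover $P(n,2d)\ge d+1$ for $n,d\ge2$, by [18, 1.2 and Corollary 3.5].

We next treat all strictly feasible polynomials, including those on the hypersurface $D=0$. For such an $f$, let $\ell^*(f)$ be the least $\ell$ such that every polynomial in some neighborhood of $f$ in $W_{\mathbb R}$ is a sum of $\ell$ real squares. By Proposition 1, $\ell^*(f)\le P(n,2d)$.

**Theorem 13.** *Every strictly feasible $f\in W_{\mathbb Q}$ satisfies*
$$\ell_{\mathbb Q}(f)\le\max\{\ell^*(f)+2^n,\ r_0\}.$$
*The largest rational length $P^\circ_{\mathbb Q}(n,2d)$ of such a polynomial satisfies*
$$P(n,2d)\le P^\circ_{\mathbb Q}(n,2d)\le\max\{P(n,2d)+2^n,\ r_0\}.$$

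**Proof.** Fröberg, Ottaviani and Shapiro [6, Corollary 1] proved that the $2^n$ polynomials $(1\pm x_1\pm\dots\pm x_n)^d$ form a regular tuple $a$. For small $\varepsilon>0$, the polynomial $f-\varepsilon^2\Phi(a)$ is a sum of $\ell^*(f)$ real squares. Adjoining the entries of $\varepsilon a$ gives a regular decomposition of $f$. Append zeros if necessary and apply Theorem 7. This proves both upper bounds.

For the lower bound, take a nonempty open set on which $\ell_{\mathbb R}=P(n,2d)$. It contains rational points, and these are strictly feasible by Proposition 1. □

**Example 2.** For $n=2$ we have $r_0\le19$, and $d+1\le P(2,2d)\le d+2$ for $d\ge2$ by [18, Theorem 3.6]. Hence
$$d+1\le P_{\mathbb Q}^\circ(2,2d)\le d+6\qquad(d\ge13).$$
In degree $100$, rounding a positive definite Gram matrix and applying Mordell's theorem gives $1329$ squares. Theorem 13 shows that $56$ suffice, and that some strictly feasible polynomials need at least $51$.

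Neither the exceptional set nor the threshold can be omitted from Theorem 12. The examples of [17] show that some exceptional set is needed.

For the threshold, we recall a classical obstruction in one variable. The positive rational polynomials of degree $2d$ that have a simple root in $\mathbb Q_2$ form a Zariski dense set, by weak approximation. They have real length at most two. None is a sum of four rational squares. Indeed, the sum of four squares is anisotropic over $\mathbb Q_2$, so every term would vanish at the root, and the root would be multiple.

## 5. Conclusion and outlook

We have shown that a regular real decomposition of a rational polynomial with at least $r_0$ terms can be made exact without adding a term. For generic rational polynomials above this threshold, the minimum number of rational squares is therefore determined by real geometry alone.

Three questions remain open. The first is the best threshold. For dense polynomials, no regular decomposition has fewer than $M/N$ terms, and the exponent $rN-2M$ in our count is negative for $r<2M/N$, whereas $r_0$ is about $4M/N$. The second is whether $\ell_{\mathbb Q}(f)-\ell_{\mathbb R}(f)$ is bounded in terms of $n$ for all strictly feasible rational $f$. The third is whether the decompositions of Theorem 7 can be computed efficiently. Our proof only bounds the range of a search.

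## Appendix A. Proof of Proposition 2

**Proof.** Add a coordinate $\alpha_0$, so that $S_d$ becomes the set of $\alpha\in\mathbb Z_+^{n+1}$ with coordinate sum $d$. Define the hypergeometric weights
$$\omega_{\alpha\beta}=\binom{2d}{d}^{-1}\prod_{i=0}^n\binom{\alpha_i+\beta_i}{\alpha_i}.$$
They are symmetric and nonnegative. For $\gamma$ with coordinate sum $2d$, Vandermonde's identity gives $\sum_\alpha\prod_i\binom{\gamma_i}{\alpha_i}=\binom{2d}d$. So $\omega$ is a splitting.

For fixed $\alpha$, the sum $\sum_\beta\prod_i\binom{\alpha_i+\beta_i}{\alpha_i}$ is the coefficient of $y^d$ in
$$\prod_{i=0}^n(1-y)^{-\alpha_i-1}=(1-y)^{-d-n-1}.$$
This coefficient is $\binom{2d+n}d$. Every row of $\omega$ therefore sums to
$$\binom{2d+n}{d}\Big/\binom{2d}d=\prod_{i=1}^n\frac{2d+i}{d+i}=\frac MN<2^n .$$
Since $\rho\ge M/N$ always holds, the proposition follows. □

## Appendix B. Proof of Proposition 8

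**Proof.** Put $R=(Y/2)^{1/M}$, so that $1\le R\le Y\le X$. For each $\gamma\in A+A$, Dirichlet's theorem gives a reduced fraction $a_\gamma/m_\gamma$ with
$$1\le m_\gamma\le X^2/R,\qquad|2\theta_\gamma-a_\gamma/m_\gamma|\le\frac R{m_\gamma X^2}\le\frac1{m_\gamma^2}.$$
Suppose that every $m_\gamma\le R$. Then $\theta$ lies within $Y/X^2$ of a point of order at most $2R^M=Y$, contrary to the hypothesis. So we may fix $\gamma=\alpha+\beta$, with $\alpha,\beta\in A$, such that $m=m_\gamma>R$.

If $\alpha=\beta$, fix all coefficients of $u$ except $u_\alpha$. The phase of $F_X(\theta,\xi)$ is then a quadratic polynomial in $u_\alpha$ with leading coefficient $\theta_\gamma$, and we apply Weyl differencing.

If $\alpha\ne\beta$, fix all coefficients except $u_\alpha$ and $u_\beta$. The phase is then $2\theta_\gamma u_\alpha u_\beta$ plus a function of $u_\alpha$ plus a function of $u_\beta$. We apply the Cauchy–Schwarz inequality in $u_\alpha$, expand the square, and sum the resulting geometric series in $u_\alpha$.

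In both cases we sum trivially over the fixed coefficients. Uniformly in $\xi$, this gives
$$|F_X(\theta,\xi)|^2\ll X^{2N-2}\sum_{|h|\le2X}\min\bigl\{X,\ \operatorname{dist}(2\theta_\gamma h,\mathbb Z)^{-1}\bigr\}.$$
By the usual estimate for such sums [20, Chapter 2], any $m$ consecutive values of $h$ contribute $O(X+m\log2m)$. The whole sum over $h$ is therefore
$$\ll(X/m+1)(X+m\log2m)\ll X^2R^{-1}\log X,$$
because $R<m\le X^2/R$ and $R\le X$. Taking square roots proves the claim. □
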